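\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\best}{\mathbf{b}}
\newcommand{\Rmax}{\overline{\mathcal{R}}_{\max}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof that Dithered Frequencies Are a Universal Probability Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a little noise turn past frequencies into a forecast that serves every decision maker? Lomnitz and Feder proved that it does so for bounded losses and for the log-loss, with a separate analysis for each. Here their theorem is obtained from one short argument, which only needs the loss to be bounded from below. The dithered counts are uniform on a cube. This cube lies inside a slightly larger one, belonging to a predictor that sees the next state but disregards the first occurrence of each state. Comparing the two volumes replaces both the stability estimate for bounded losses and all calculations with the log-loss.
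\end{abstract}

\section{Introduction}
An arbitrary sequence $x_1,x_2,\ldots$ over a finite set of states $\mathcal{X}$ is revealed one element at a time. Before seeing $x_t$, a predictor picks a strategy $\hat b_t$ from a set $\mathcal{B}$, and it then pays $l(\hat b_t,x_t)$. It aims to do as well, in the long run, as the best constant strategy chosen in hindsight \cite{CBL}.

Lomnitz and Feder \cite{LF} showed that this can be done by trusting a forecast which is built without knowing $l$. Their ``Follow the Perturbed Frequency'' (FPF) predictor adds uniform noise to the counts of past states, normalizes them, and responds optimally to the resulting distribution. Their main theorem states that FPF is Hannan-consistent for every bounded loss and for the log-loss.

The proof in \cite{LF} has three components. Bounded losses are handled by the perturbed-leader method \cite{Hannan,KV}. The log-loss is handled by explicit integration, the method of types, and an extremal problem over sequences. Finally, second moments of logarithms are estimated in order to apply the strong law of large numbers.

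Since the forecast does not depend on the loss, need the proof depend on it? The proof given here does not. As a by-product, it covers all losses bounded from below, and more general noise amplitudes.

Section~\ref{sec:problem} fixes the setting and compares the argument with earlier ones. The results are stated in Section~\ref{sec:results}, interpreted in Section~\ref{sec:implications} and proved in Section~\ref{sec:proofs}.

\section{Problem statement and discussion}\label{sec:problem}
Let $K=|\mathcal{X}|$. Functions on $\mathcal{X}$ are treated as vectors and compared coordinatewise. The all-ones vector is $\one$, and $e_x$ is the indicator of $x$. The counts up to time $t$ form the vector $N_t=\sum_{i\le t}e_{x_i}$.

The loss $l$ is real valued and $\mathcal{B}$ is arbitrary. For FPF to be defined, the expected loss must have a minimizer under each strictly positive distribution on $\mathcal{X}$. This is assumed throughout, with ties broken by a fixed measurable rule.\footnote{The rule is immaterial. The loss vector of any minimizer is a supergradient of the concave function $\Phi$ in \eqref{eq:phi}, so it is unique almost everywhere.} Put
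\begin{equation*}
\hat L_n=\sum_{t=1}^n l(\hat b_t,x_t),\qquad
L_n^*=\inf_{b\in\mathcal{B}}\sum_{t=1}^n l(b,x_t),
\end{equation*}
and let $\Rmax=\max_{x_1,\ldots,x_n}(\E\hat L_n-L_n^*)$, with the expectation taken over the predictor's randomness. For the log-loss $l(b,x)=-\log b(x)$, we let $\mathcal{B}$ consist of the strictly positive distributions. This makes the loss finite, and changes neither $L_n^*$ nor the FPF predictor.

Hannan-consistency is understood as the two properties established in \cite{LF}: the normalized regret is asymptotically nonpositive almost surely for each sequence, and also in expectation, uniformly over sequences.\footnote{The definition printed in \cite{LF} has the maximum over sequences inside the almost-sure statement. Taken literally, this would let $x_t$ depend on the current noise, and any predictor could be made to err in every round under the 0-1 loss. The proof there fixes the sequence first.}

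The shortest earlier route to the bounded case that we know is the classical one of Hannan \cite{Hannan} and Kalai and Vempala \cite{KV}. A clairvoyant predictor, which already counts $x_t$, has small regret by a telescoping sum (the ``be the leader'' argument). The real predictor is then close to it in total variation. This second step costs an amount proportional to the range of the loss, so it says nothing about the log-loss.

We keep the telescoping sum and replace the second step by a pointwise comparison of densities. Such multiplicative comparisons are familiar for exponential and similar perturbations \cite{KV,HP,DP}. For uniform noise the usual comparison fails, because a cube is not contained in a translate of itself. The idea of the present proof is to change the clairvoyant predictor so that containment does hold.

The problem has more recently been studied under the name U-calibration. Kleinberg \emph{et al.} \cite{KPST} and Luo \emph{et al.} \cite{LSS} treat bounded losses by adding, respectively, discrete uniform and geometric noise to the counts. Dewasurendra \cite{Dew} draws the forecast from a Dirichlet distribution. His analysis, like ours, telescopes a Bayes risk, sets first occurrences aside and sums state by state, but it relies on total variation and bounded losses. Frongillo \emph{et al.} \cite{FLMS} show that a smoothed Dirichlet forecast has near-minimax expected regret for every proper loss, bounded or not, using Stein's identity and Bernstein polynomials. Thus it is already known that some forecast serves general unbounded losses. These works seek sharp rates for other forecasts, and do not give the theorem of \cite{LF}.

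\section{Main results}\label{sec:results}
Let $u_1,u_2,\ldots$ be independent and uniform on $(0,1)^K$, and let the amplitudes $h_t$ be positive and non-decreasing. The dithered counts are
\begin{equation}\label{eq:v}
v_t=N_{t-1}+h_tu_t .
\end{equation}
The probability assignment of \cite{LF} is $P_t=v_t/\sum_x v_t(x)$, and FPF plays
\begin{equation}\label{eq:fpf}
\hat b_t=\argmin_{b\in\mathcal{B}}\sum_x P_t(x)\,l(b,x).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose $h_t\to\infty$ and $h_t/t\to0$. For every loss that is bounded from below, FPF is Hannan-consistent:
\begin{enumerate}
\item for every sequence, $\limsup_{n}\frac1n(\hat L_n-L_n^*)\le0$ almost surely;
\item $\limsup_{n}\frac1n\Rmax\le0$.
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{LF} is the case in which $h_t=h_1t^\alpha$ with $0<\alpha<1$, and the loss is either bounded or logarithmic.

Theorem~\ref{thm:main} is deduced from a single inequality. For a vector $v\ge0$, define the Bayes envelope
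\begin{equation}\label{eq:phi}
\Phi(v)=\inf_{b\in\mathcal{B}}\sum_x v(x)\,l(b,x),
\end{equation}
so that $L_n^*=\Phi(N_n)$. Call round $t$ a \emph{repeat} if the state $x_t$ has occurred before.

\begin{theorem}\label{thm:bound}
If $l\ge0$, then for every sequence and all $1\le T\le n$,
\begin{equation*}
\sum_{\substack{T<t\le n\\ t\text{ a repeat}}}\!\!\E\, l(\hat b_t,x_t)
\le\Bigl(1+\frac1{h_T}\Bigr)^{K}\Phi\bigl(N_n+(h_n+1)\one\bigr).
\end{equation*}
\end{theorem}

No rate of convergence is needed on the way to Theorem~\ref{thm:main}. For completeness, the two finite-horizon regret bounds of \cite{LF} are rederived in the Appendix, which is not used elsewhere.

\section{Implications on the role of the dither}\label{sec:implications}
Theorem~\ref{thm:bound} separates two effects of the dither. The factor $(1+1/h_T)^K$ is the price of not knowing the next state, and it tends to one when the dither is large compared with a single observation. The argument of $\Phi$ describes the true sequence padded with $h_n+1$ fictitious copies of each state. The padding is harmless when the dither is small compared with the whole history. These are exactly the two hypotheses on $h_t$.

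The hypothesis on the loss cannot be weakened. If $l$ is unbounded from below, then $\inf_b l(b,x)=-\infty$ for some $x$. On the sequence $x,x,\ldots$ we then have $L_n^*=-\infty$, and every predictor has infinite regret. So in the setting of Section~\ref{sec:problem}, acting on dithered frequencies is consistent whenever any method is.

\section{Proofs}\label{sec:proofs}
Adding a constant to $l$ changes neither the predictor nor its regret, so we assume $l\ge0$. Write $l_t=l(\hat b_t,x_t)$.

\subsection{Proof of Theorem~\ref{thm:bound}}
\subsubsection{Definitions}
The function $\Phi$ is finite, nonnegative and non-decreasing, and $\Phi(cv)=c\,\Phi(v)$ for $c>0$. For a strictly positive $v$, let $\best(v)$ be the strategy chosen under the distribution proportional to $v$. It attains the infimum in \eqref{eq:phi}, and $\hat b_t=\best(v_t)$. If $w\ge0$ and $v\ge w+s\,e_x$, then
\begin{equation}\label{eq:step}
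s\,l(\best(v),x)\le\Phi(v)-\Phi(w),
\end{equation}
because $\Phi(v)\ge\sum_y w(y)\,l(\best(v),y)+s\,l(\best(v),x)$, and the sum is at least $\Phi(w)$.

Let $M_t(x)=\max(N_t(x)-1,0)$ count the repeats of $x$ up to and including time $t$. With a single vector $u$, uniform on $(0,1)^K$, put
\begin{equation*}
V_t=M_t+(h_t+1)u .
\end{equation*}

\subsubsection{Bounding the expected loss}
Since $M_t\le N_{t-1}\le M_t+\one$,
\begin{equation}\label{eq:cubes}
N_{t-1}+(0,h_t)^K\ \subset\ M_t+(0,h_t+1)^K .
\end{equation}
Now $v_t$ is uniform on the left cube and $V_t$ is uniform on the right one. The ratio of their volumes is $(1+1/h_t)^K$ and the loss is nonnegative, so for $t>T$,
\begin{equation}\label{eq:compare}
\E\,l_t\le(1+1/h_T)^K\,\E\,l(\best(V_t),x_t).
\end{equation}
We always have $V_t\ge V_{t-1}$, and at a repeat $V_t\ge V_{t-1}+e_{x_t}$. Hence \eqref{eq:step} and the monotonicity of $\Phi$ give
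\begin{align*}
\sum_{\substack{T<t\le n\\ t\text{ a repeat}}} l(\best(V_t),x_t)
&\le\sum_{T<t\le n}\bigl[\Phi(V_t)-\Phi(V_{t-1})\bigr]\\
&\le\Phi(V_n)\le\Phi\bigl(N_n+(h_n+1)\one\bigr).
\end{align*}
Together with \eqref{eq:compare}, this proves the theorem.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
Choose $C$ with $(t+h_t)\Phi(\one)\le Ct$ for all $t$. Then $\Phi(v_t)\le Ct$ and $L_n^*\le Cn$. Let $\epsilon_T=(1+1/h_T)^K-1$, which tends to $0$.

\subsubsection{Removing the padding}
The function $\Phi$ is continuous on $\{v\ge0\}$. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because, for $0<c<1$, every $w\ge0$ near enough to $v$ satisfies $w\ge cv$, and so $\Phi(w)\ge c\,\Phi(v)$. Uniform continuity on compact sets now gives
\begin{equation*}
\Phi\bigl(N_n+(h_n+1)\one\bigr)
=n\,\Phi\Bigl(\tfrac{N_n}{n}+\tfrac{h_n+1}{n}\one\Bigr)
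=L_n^*+o(n).
\end{equation*}
By Theorem~\ref{thm:bound}, for each fixed $T$ and uniformly over sequences,
\begin{equation}\label{eq:mean}
\sum_{\substack{T<t\le n\\ t\text{ a repeat}}}\E\,l_t\le L_n^*+C\epsilon_T\,n+o(n).
\end{equation}

\subsubsection{The almost-sure regret}
Fix a sequence, and take $T$ so large that all later rounds are repeats. Applying \eqref{eq:step} with $v=v_t$ and $w=0$ gives $N_{t-1}(x_t)\,l_t\le Ct$. As $t$ varies, $N_{t-1}(x_t)$ takes each value at most $K$ times, once per state. Therefore
\begin{equation}\label{eq:var}
\sum_{t>T}\frac{\Var(l_t)}{t^2}
\le\sum_{t>T}\frac{C^2}{N_{t-1}(x_t)^2}
\le\sum_{m\ge1}\frac{KC^2}{m^2}<\infty .
\end{equation}
Kolmogorov's strong law \cite[Ch.~VII]{Feller} states that independent variables satisfying this summability condition obey $\frac1n\sum_{T<t\le n}(l_t-\E\,l_t)\to0$ almost surely. The first $T$ losses are finite, so \eqref{eq:mean} yields $\limsup_n\frac1n(\hat L_n-L_n^*)\le C\epsilon_T$ almost surely. Letting $T\to\infty$ proves the first claim.\footnote{The same proof allows $x_t$ to depend on $u_1,\ldots,u_{t-1}$. Read $\E\,l_t$ as the average over $u_t$ alone, so that \eqref{eq:mean} holds along each realized sequence. The centered losses, set to zero outside repeats, are martingale differences $D_t$ with $\sum_t\E D_t^2/t^2<\infty$ as in \eqref{eq:var}. The strong law also holds for these \cite[Ch.~VII]{Feller}.}

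\subsubsection{The worst-case expected regret}
It remains to bound the rounds omitted from \eqref{eq:mean}. In any round write $v_t=w+s\,e_{x_t}$, where $s=h_tu_t(x_t)$ is uniform on $(0,h_t)$ and independent of $w\ge0$. Fix $w$ and let $f(s)=\Phi(w+s\,e_{x_t})\in[0,Ct]$. By \eqref{eq:step}, for $0<\delta<h_t$,
\begin{equation*}
\int_\delta^{h_t}\! l_t\,ds
\le\int_\delta^{h_t}\frac{f(s)-f(s-\delta)}{\delta}\,ds
\le\frac1\delta\int_{h_t-\delta}^{h_t}\! f\le Ct .
\end{equation*}
Letting $\delta\to0$ shows that $\E\,l_t\le Ct/h_t$. So the first $T$ rounds contribute $O(1)$, and the later non-repeats, of which there are at most $K$, contribute at most $KCn/h_T$. Hence $\limsup_n\frac1n\Rmax\le C\epsilon_T+KC/h_T$, and letting $T\to\infty$ proves the second claim.\hfill$\Box$

\appendix[The finite-horizon bounds]
The regret bounds in Theorems~2 and~3 of \cite{LF} hold for any positive non-decreasing $h_t$. The derivations below are condensed forms of the arguments in \cite{KV,LF}.

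\emph{Bounded loss.} If $|l|\le R$, shift the loss into $[0,2R]$. Let $W_t=N_t+h_tu$ and $W_0=0$. The laws of $v_t$ and $W_t$ are within $1/h_t$ in total variation, and $W_t\ge W_{t-1}+e_{x_t}$. By \eqref{eq:step},
\begin{equation*}
\E\,l_t\le2R/h_t+\E\bigl[\Phi(W_t)-\Phi(W_{t-1})\bigr].
\end{equation*}
Summing, and using $\Phi(W_n)\le L_n^*+2Rh_n\sum_xu(x)$, gives
\begin{equation*}
\Rmax\le2R\sum_{t=1}^n h_t^{-1}+RKh_n .
\end{equation*}
This is the bound of \cite[Thm.~2]{LF} with its last term halved.

\emph{Log-loss.} Here $\hat b_t=P_t$. Let $m_t=N_{t-1}(x_t)$. By concavity, $\log(m+hz)\ge\log(m+h)+\frac{h}{m+h}\log z$. Since $\int_0^1\log z\,dz=-1$,
\begin{equation*}
\E\,l_t\le\log\frac{t-1+Kh_t}{m_t+h_t}+\frac{h_t}{m_t+h_t}.
\end{equation*}
Under an i.i.d.\ law, the distinct rearrangements of the sequence are equally likely and have total probability at most one. Thus
\begin{equation*}
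L_n^*\ge\log\frac{n!}{\prod_xN_n(x)!}=\sum_{t=1}^n\log\frac{t}{m_t+1}.
\end{equation*}
Subtracting and using $\log y\le y-1$ bounds the expected regret by $\sum_t\frac{Kh_t-1}{t}+\sum_t\frac1{m_t+h_t}$. The last sum equals $\int_0^1\sum_tz^{m_t}z^{h_t-1}dz$. By the rearrangement inequality, it does not decrease when the $m_t$ are sorted in increasing order. Each value occurs at most $K$ times, so the $t$-th smallest is at least $\lfloor(t-1)/K\rfloor$. Therefore
\begin{equation*}
\Rmax\le\sum_{t=1}^n\frac{Kh_t-1}{t}+\sum_{t=1}^n\frac{1}{\lfloor\frac{t-1}{K}\rfloor+h_t},
\end{equation*}
which is the bound of \cite[Thm.~3]{LF}.

\end{document}
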